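# A Short Proof of the CrowdBudget Error Bound, and a Correction to Its PAC Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tran-Thanh, Venanzi, Rogers and Jennings state three main results for CrowdBudget, an algorithm that divides a budget $B$ among $K$ binary classification tasks. We prove the first, an exponential bound on the expected error, with its exact constants, by pairing up strings of responses. The proof uses no concentration inequality, and it closes a rounding gap in the original argument. The third result, a budget that suffices for error-free classification, follows at once. The second, the $\max\{0,\frac K2-O(\sqrt B)\}$ bound in their abstract, cannot be proved at full strength because it is false. We give counterexamples and prove a corrected bound of the same shape.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Intelligent Agents

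**General Terms:** Algorithms, Theory

**Keywords:** Crowdsourcing, Budget Allocation, Majority Voting, Binomial Tails

## 1. INTRODUCTION

A requester who buys labels from a crowd usually buys several for each task and takes a vote. When prices differ between tasks and funds are limited, she must decide how many labels each task gets. Tran-Thanh *et al.* [9] proposed CrowdBudget for this decision. They gave it three accuracy guarantees, called Main Results 1, 2 and 3 (their Theorems 1, 2 and 4).

Their proof of Main Result 1 rests on Hoeffding's inequality and on the premise that every task receives at least its fractional share of responses. The inequality is much more general than the problem needs. The premise can fail, since the algorithm may round a share down. One elementary count replaces both. Our contributions are these:

- We prove Main Result 1 from first principles in a few lines, whichever way the shares are rounded and ties are broken. Main Result 3, read as a statement about the realised error, is a corollary.
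- We show that Main Result 2 is false, and that changing its numerical constant cannot save it.
- We prove a corrected square-root bound, which has a different coefficient and requires fair tie-breaking and at least one response per task.

Section 2 reviews earlier arguments and Section 3 fixes the model. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The remaining proofs are in the appendix.

## 2. RELATED WORK

Exponential error bounds for aggregating crowd labels were given by Karger *et al.* [3] and by Li and Yu [4], among others. Sameki *et al.* [6] study optimal allocations under majority voting. We know of no proof of the CrowdBudget guarantees other than the sketches in [9], and of no earlier correction to them.

The underlying question is how often at least half of $n$ independent responses are wrong, when each is wrong with probability $\frac12-d$. Hoeffding's inequality [2] gives the bound $e^{-2nd^2}$, and Mulzer [5] surveys proofs of such inequalities. The simplest argument we know for this special case multiplies the largest probability of a losing string by the number of strings, which gives $(1-4d^2)^{n/2}$. It appears, for example, in Sipser's proof of the amplification lemma [7], and our proof starts from that idea. It would already suffice if every share were rounded up, but such an allocation always exceeds the budget.

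To allow rounding down, we need $n+1$ in the exponent. The closest result is Telgarsky's bound $\frac12(1-4d^2)^{(n+1)/2}$ for odd $n$ [8, Theorem 3.7]. It is sharper than ours, and he derives it from a series for the binomial tail, Stirling's formula and a Riemann sum estimate. Even $n$ requires a separate term for ties. What we add to the textbook count is a pairing step, which gains the extra unit for both parities at once, with ties counted as errors.

Our corrected square-root bound also uses the convexity of the majority's error probability in $d$. This is a standard fact in the theory of Condorcet juries (see [1] for background), and we include its proof.

## 3. MODEL DESCRIPTION

We use the model of [9]. Task $k\in\{1,\dots,K\}$ has an unknown answer $t_k\in\{0,1\}$, and each response to it costs $c_k>0$. Its responses are i.i.d. bits with mean $\mu_k$, where $|\mu_k-t_k|<\frac12$. Thus each response is wrong with probability $\frac12-d_k$, where $d_k=|\mu_k-\frac12|\in(0,\frac12]$. Put
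$$d_{\min}=\min_k d_k,\qquad c_{\max}=\max_k c_k,\qquad S=\sum_{j=1}^K\frac1{c_j}.$$

Majority voting returns the more frequent response, and in [9] it returns 1 on a tie. A fusion method is *MV-efficient* if, on each task, its error probability is at most that of majority voting. We write $e_k$ for the error probability on task $k$ and $\Delta(B)$ for the number of misclassified tasks, so that $\mathbb E[\Delta(B)]=\sum_k e_k$.

The vote is undefined in [9] for a task with no responses, and we decide such a task by a fresh fair coin. A remark in the appendix shows that Main Result 1, for the algorithm as printed, does not depend on this convention.

## 4. BUDGET-LIMITED TASK ALLOCATION

We recall the algorithm in Section 4.1 and state its guarantees in Section 4.2.

### 4.1 The CrowdBudget Algorithm

Define the fractional shares and their minimum by
$$x_k=\frac{B}{c_k^2S},\qquad x=\min_k x_k=\frac{B}{c_{\max}^2S}.$$
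They satisfy $\sum_k c_kx_k=B$. CrowdBudget first gives task $k$ exactly $\lfloor x_k\rfloor$ responses. It then makes one pass through the tasks, adding a response to each for as long as the residual budget is nonnegative. Let $n_k$ be the final number of responses to task $k$.

The analysis in [9] takes $n_k=\lfloor x_k\rfloor+1$ for all $k$ (its Equation 6), and uses $n_k\ge x_k$. The algorithm does not ensure this. With three tasks of unit cost and $B=4$, it returns $(2,2,1)$, while every share is $\frac43$. We use only $n_k\ge\lfloor x_k\rfloor$, in the form
$$n_k+1\ge x\quad\text{for all }k.\tag{1}$$
This covers the printed algorithm, the allocation analysed in [9], and the variant that stops before it overspends.

### 4.2 Performance Analysis

The analysis rests on one estimate.

**LEMMA 1.** *Suppose that $n\ge1$ responses are independently wrong, each with probability $\frac12-d$, where $0<d\le\frac12$. Then the probability that at least half are wrong is at most $e^{-2(n+1)d^2}$.*

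The $+1$ in the exponent makes up for the response lost by rounding down. Summing over the tasks gives the main theorem.

**THEOREM 2 (MAIN RESULT 1 OF [9]).** *For every $B>0$, CrowdBudget with any MV-efficient fusion method satisfies*
$$\mathbb E[\Delta(B)]\le K\exp\left(\frac{-2Bd_{\min}^2}{c_{\max}^2\sum_{j=1}^K 1/c_j}\right).$$

The hypothesis $B\ge\sum_jc_j$ of [9] is not needed. For $0<\beta<1$, let
$$B_\beta=\frac{c_{\max}^2S\ln(1/\beta)}{2d_{\min}^2},$$
which is the threshold in Main Result 3.

**COROLLARY 3 (MAIN RESULT 3 OF [9]).** *If $B\ge B_\beta$, then $P\{\Delta(B)=0\}\ge1-K\beta$. If errors on different tasks are also independent, then $P\{\Delta(B)=0\}\ge(1-\beta)^K$.*

Independence holds for majority voting on independently sampled tasks, which is the case that the proof in [9] implicitly treats. The conclusion is printed there as "$\mathbb E[\Delta(B)]=0$". It must be read as $\Delta(B)=0$, since the expectation is not random and is positive for majority voting on noisy responses.

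Main Result 2 asserts that, for $B\ge\sum_jc_j$ and $0<\beta<1$, with probability at least $(1-\beta)^K$,
$$\mathbb E[\Delta(B)]\le\max\left\{0,\ \frac K2-d_{\min}\sqrt{\frac{2BS}{\ln(2/\beta)}}\right\}.\tag{2}$$
Section 5 refutes this. The following bound of the same shape does hold.

**THEOREM 4 (CORRECTED MAIN RESULT 2).** *Let $0<\beta<\frac12$. Suppose that every task receives a response, and that the fusion method is at least as accurate on each task as majority voting with ties broken by a fair coin. Then, for $0<B\le B_\beta$,*
$$\mathbb E[\Delta(B)]\le\frac K2-K\left(\frac12-\beta\right)\sqrt{\frac B{B_\beta}}.$$
*If errors on different tasks are independent, then for every $B>0$ there is an event $G$ with $P(G)\ge(1-\beta)^K$ and*
$$\mathbb E[\Delta(B)\mid G]\le\max\left\{0,\ \frac K2-K\left(\frac12-\beta\right)\sqrt{\frac B{B_\beta}}\right\}.$$

For uniform costs and small $\beta$, the subtracted term is about half of that in (2).

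## 5. EVALUATION OF THE PAC BOUND

Claim (2) attaches a probability to an expectation, so it needs interpreting. Its left side might mean:

1. the unconditional expected error;
2. the realised error; or
3. the expected error given an event of probability at least $(1-\beta)^K$, as in the proof in [9].

When the right side of (2) is zero, each reading implies
$$P\{\Delta(B)=0\}\ge(1-\beta)^K.\tag{3}$$
We give two instances in which the right side of (2) is zero and (3) fails. Both use majority voting, with $t_k=0$ and $\mu_k=\frac14$ for all $k$, so that $d_{\min}=\frac14$. Both satisfy $B\ge\sum_jc_j$ and apply to all three allocations in Section 4.1.

### 5.1 Unequal Costs

Take an integer $m\ge4$, and let $K=2$, $(c_1,c_2)=(\frac1m,1)$, $B=m+1$ and $\beta=\frac1{10}$. Then $S=m+1$. Since $\ln20<3$, the subtracted term in (2) is
$$\frac{m+1}4\sqrt{\frac2{\ln20}}>\frac{m+1}5\ge\frac K2.$$
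However, $x_2=1$, so task 2 receives one or two responses. It is misclassified with probability $\frac14$ or $\frac7{16}$ respectively. With fair tie-breaking, the probability is $\frac14$ in both cases. Hence
$$P\{\Delta(B)=0\}\le0.75<0.81=(1-\beta)^2.$$
The subtracted term is unbounded in $m$. So (2) remains false if that term is multiplied by any positive constant, even one depending on $K$, $\beta$ and $d_{\min}$.

### 5.2 Uniform Costs

Let $K=1$, $c_1=1$, $B=9$ and $\beta=\frac1{40}$. Since $\ln80<\frac92$, the subtracted term is $\frac14\sqrt{18/\ln80}>\frac12$. The task receives nine or ten responses. In either case the vote returns the wrong answer, 1, if exactly five of the first nine responses are wrong. This has probability
$$\binom95\frac{3^4}{4^9}=\frac{10206}{262144}>\frac1{40},$$
so (3) fails. This also refutes the PAC part of Corollary 3 in [9].

### 5.3 Where the Original Argument Fails

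Three steps in [9] are invalid. Its Equation 11 computes a probability as if the sample mean were uniformly distributed on its confidence interval. Its Equation 12 drops a factor of $\frac12$. Its Equation 13 bounds a sum of positive parts by the positive part of the sum, whereas the inequality runs the other way.

## 6. CONCLUSIONS AND FUTURE WORK

The exponential guarantee for CrowdBudget follows from pairing response strings and the inequality $1-u\le e^{-u}$. The same estimate handles rounding and ties, and gives the budget threshold for error-free classification. The published PAC bound is false, and Theorem 4 is a replacement for it, not a proof of it. The shares $x_k$ were chosen in [9] to optimise that bound, so the choice of shares under unequal costs deserves a fresh look.

## APPENDIX: PROOFS

**Proof of Lemma 1.** Put $p=\frac12-d$ and $q=\frac12+d$. Call a string of $n$ responses *losing* if it has $w\ge n/2$ wrong entries. Since $p\le q$, such a string has probability $p^wq^{n-w}\le M$, where $M=(pq)^{n/2}$.

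Pair up the strings that differ only in the last response. The two strings in a pair have probabilities $rp$ and $rq$, where $r$ is the probability of their common prefix. If both lose, then $rq\le M$, so their total probability $r$ is at most $M/q$. If only one loses, its probability is at most $M\le M/q$. There are $2^{n-1}$ pairs, so the probability of losing is at most
$$\frac{2^{n-1}M}{q}=\frac{(1-4d^2)^{n/2}}{1+2d}\le e^{-2nd^2}\,e^{-2d^2}.$$
The last step uses $1-u\le e^{-u}$, together with $\frac1{1+2d}\le1-d\le1-2d^2$ for $0\le d\le\frac12$. □

**Proof of Theorem 2.** Majority voting errs only if at least half of the responses are wrong. So Lemma 1 and MV-efficiency give $e_k\le e^{-2(n_k+1)d_k^2}$. This also holds when $n_k=0$, since $\frac12\le e^{-1/2}$. By (1),
$$e_k\le e^{-2xd_{\min}^2}.\tag{4}$$
Sum over $k$ and substitute $x=B/(c_{\max}^2S)$. □

**Proof of Corollary 3.** For $B\ge B_\beta$, inequality (4) gives $e_k\le\beta$ for every $k$. The first claim is the union bound. Under independence, $P\{\Delta(B)=0\}=\prod_k(1-e_k)\ge(1-\beta)^K$. □

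**Proof of Theorem 4.** Fix a task $k$ and put $n=n_k\ge1$. Let $f(d)$ be the error probability of majority voting with fair tie-breaking on $n$ responses, each wrong with probability $p=\frac12-d$. Then $f(0)=\frac12$ and $f(\frac12)=0$.

We first check that $f$ is nonincreasing and convex on $[0,\frac12]$. Write $q=1-p$ and $T_j(p)=\sum_{w\ge j}\binom nwp^wq^{n-w}$. For $1\le j\le n$, the derivative telescopes to
$$T_j'(p)=n\binom{n-1}{j-1}p^{j-1}q^{n-j}.$$
The error probability is $T_m(p)$ if $n=2m-1$, and $\frac12\big(T_m(p)+T_{m+1}(p)\big)$ if $n=2m$. In both cases its derivative in $p$ is a positive constant times $(pq)^{m-1}$. In the even case this uses $\binom{2m-1}{m-1}=\binom{2m-1}{m}$ and $p+q=1$. Hence $f'(d)=-C(\frac14-d^2)^{m-1}$ with $C>0$, which is nonpositive and nondecreasing on $[0,\frac12]$.

Now let $a=\sqrt{B/B_\beta}\in(0,1]$, so that $2xd_{\min}^2=a^2\ln(1/\beta)$. Set $\delta=\min\{d_{\min}/a,\frac12\}$. If $\delta=\frac12$, then $f(\delta)=0$. Otherwise Lemma 1 and (1) give $f(\delta)\le e^{-2x\delta^2}=\beta$. Since $a\delta\le d_k$, monotonicity and convexity yield
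$$e_k\le f(d_k)\le f(a\delta)\le(1-a)f(0)+af(\delta)\le\frac12-a\left(\frac12-\beta\right).$$
Summing over $k$ proves the first claim. For the second, take $G$ to be the sure event when $B\le B_\beta$. When $B>B_\beta$, take $G=\{\Delta(B)=0\}$ and apply Corollary 3, whose proof allows any tie rule. □

**Remark (tasks without responses).** For the printed algorithm, Theorem 2 holds even if every task without a response is counted as an error. Such tasks exist only if $x<1$, so assume this, and let $z$ be the number of tasks with $x_k<1$. Each of them leaves $c_kx_k=B/(c_kS)\ge c_{\max}x$ unspent in the first phase. The second phase either serves every task or spends more than the residual budget, so it serves at least $zx$ tasks.

The number $N$ of tasks with a response therefore satisfies both $N\ge zx$ and $N\ge K-z\ge(K-z)x$. Hence $N\ge Kx/2$. By Markov's inequality, each of these $N$ tasks is misclassified with probability at most $1-2d_k$. Thus
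$$\mathbb E[\Delta(B)]\le K-2d_{\min}N\le K(1-d_{\min}x)\le Ke^{-2xd_{\min}^2}.$$
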